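\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{\bfseries Remark}

\def\Z{\mathbb Z}
\def\R{\mathbb R}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\wP{{\widetilde\P}}
\def\wE{{\widetilde\E}}
\def\PO{{\mathcal P}}
\def\BL{{\mathcal B}}
\def\arr{{\mathfrak a}}
\def\e{\mathbf e}
\def\RR{\mathbf R}
\newcommand{\1}{\mathbf 1}
\newcommand{\eqdist}{\stackrel{\text{\rm (d)}}{=}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{\Large\bf The distribution of the age of information\\
in bufferless systems with many processors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Messages with i.i.d.\ lengths arrive as a renewal process at $c$ processors that have no buffer. A message that finds them all busy either pushes out the oldest message or is blocked. Kesidis, Konstantopoulos and Zazanis found the stationary laws of two age of information measures when $c=1$. For the pushout policy we find the joint law of the two measures for every $c$, in terms of one linear fixed-point equation, and we show that their stochastic decomposition persists.

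We then let $c\to\infty$ with arrival rate $\lambda\sim\nu c$. The outcome is governed by the least possible message length $d$. Under pushout, the age is exponentially close to that of an infinite-server system if $\nu d<1$ and diverges if $\nu d>1$. Under regularity conditions we identify its limit law on both sides and in the critical window. Under blocking, we find the limit law for every $\nu$ when the lengths have a density and a finite mean. If the lengths are unbounded and both input laws have finite variance, then for large $c$ pushout has the smaller mean age when $\nu d<1$ and blocking has it when $\nu d>1$. Finally, if the lengths have no atom at $d$, pushout with suitably thinned arrivals is asymptotically optimal in distribution among stationary policies that do not know the lengths in advance, even if these may use buffers.
\\[2mm]
{\small{\it Keywords and phrases.} Age of information; loss system; pushout; Palm probability; stochastic decomposition; many-server limit}
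\\[1mm]
{\small{\it AMS subject classification.} Primary 60K25, 60G55; secondary 60K05, 60F05}
\end{abstract}

{\small\tableofcontents}

\section{Introduction}

\subsection{Technological background}
A controller that acts on sensor readings or camera frames needs the latest processed message to be recent. The processing is often done by a pool of machines working in parallel. When the pool is full and another message arrives, either that message is dropped or work in progress is abandoned. The first choice keeps old messages in service. The second may stop any message from being finished. To choose between them one needs the distribution of the age of the processed information.

\subsection{The two measures}
Let $A_t$ be the last arrival time up to $t$, and let $A^*_t$ be the largest arrival time of a message completely read by time $t$. The {\bf\em age of information (AoI)} \cite{KYG} and the {\bf\em new age of information (NAoI)} \cite{KKZ} are
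\[
\alpha(t):=t-A^*_t,\qquad \beta(t):=A_t-A^*_t .
\]
Their difference $\gamma(t):=t-A_t$ depends on the arrivals only.

\subsection{The queueing system: many processors instead of one}
We consider $c$ processors and no waiting room. Under the {\bf\em pushout policy} ($\PO$), a message that finds every processor busy replaces the oldest message in service. Under the {\bf\em blocking policy} ($\BL$), it is lost.

Our starting point is the paper of Kesidis, Konstantopoulos and Zazanis \cite{KKZ}, which treats $c=1$. For renewal arrivals and general i.i.d.\ lengths it gives the Laplace transforms of $\alpha$ and of $\beta$ under both policies, and it writes $\alpha$ as a sum of two independent variables. Related single-server formulas are in \cite{IMTT,SU}. Recent work on when to preempt \cite{AMUCY,LIU} also concerns one server.

For finite $c\ge2$, the exact results that we know from the literature are Markovian. Yates \cite{Yates} computed the mean AoI of the pushout system with Poisson arrivals and exponential lengths. The closest work is that of Akar and Ulukus \cite{AU}. Under the same assumptions they obtain the laws of the AoI and of its peaks for both policies. They also treat several sources, which we do not, and discuss phase-type lengths. Bedewy, Sun and Shroff \cite{BSS} proved that preemption in favor of the freshest messages is optimal for exponential lengths. They observed numerically that it can fail badly under heavy load for other laws. General inputs have been handled when $c=\infty$, where no message is lost; see \cite{TKM} for the mean and \cite{Inoue} for the distribution.

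\subsection{Paper organization and contributions}
Section \ref{sec:def} defines the systems and Section \ref{sec:out} outlines the results. Section \ref{sec:po} extends the pushout theorems of \cite{KKZ} from one processor to any number, and from the two marginal laws to the joint law, under the same renewal assumptions. It then derives the limit laws for large $c$. Section \ref{sec:bl} gives the limit law of the blocking system and compares the two policies. Section \ref{sec:opt} solves a many-processor asymptotic form of the dynamic optimization problem posed in \cite[Open problem 2]{KKZ}. Section \ref{sec:end} lists what remains open. In particular, we do not give an exact formula for the blocking system with $c\ge2$.

\section{System definitions}\label{sec:def}

\subsection{Notation/terminology}
Message $n\in\Z$ arrives at time $T_n$ and has length $\sigma_n>0$. Here $T_0\le0<T_1$ and $\tau_n:=T_{n+1}-T_n>0$. We put $\arr:=\sum_n\delta_{T_n}$. As in \cite{KKZ}, $\wP$ is the time-stationary probability and $\P$ is its Palm probability with respect to $\arr$, so that $\P(T_0=0)=1$. The arrival rate is $\lambda=1/\E\tau_0\in(0,\infty)$. We use \cite{BB} for Palm calculus.

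The {\em renewal assumptions} say that, under $\P$, the sequences $(\tau_n)$ and $(\sigma_n)$ are i.i.d.\ and independent of one another. They are in force throughout, except in Lemmas \ref{dual} and \ref{safe} and Theorem \ref{stat}. With $\tau,\sigma$ denoting generic elements, set
\[
L(u):=\E e^{-u\tau},\quad G(x):=\P(\sigma\le x),\quad H:=1-G,\quad m:=\E\sigma,
\]
\[
d:=\inf\{x:G(x)>0\},\qquad I(x):=\int_0^xG(s)\,ds=\E(x-\sigma)^+ .
\]
The function $I$ vanishes on $[0,d]$ and is continuous and strictly increasing on $[d,\infty)$. We read $1/d$ as $\infty$ if $d=0$. The variable $\overline\tau$ has density $\lambda\P(\tau>x)$, the variable $\e$ is exponential with mean $1$, and $\Rightarrow$ denotes convergence in law.

\subsection{Bufferless systems with $c$ processors}
Each processor reads at unit speed. If a departure and an arrival coincide, the departure comes first.

\paragraph{The pushout system.} An older message never displaces a younger one, so the fate of message $n$ is decided by the messages with indices at least $n$. The trajectory is therefore a function of the input, and it is stationary when the input is.

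\paragraph{The blocking system.} Here we always assume $m<\infty$. Let $\chi_n=1$ if message $n$ is accepted and $\chi_n=0$ otherwise. The rule is
\begin{equation}\label{rule}
\chi_n=1\iff\sum_{k<n}\chi_k\1_{T_k+\sigma_k>T_n}<c .
\end{equation}
A {\em steady state} is a $\P$-stationary sequence $(\tau_n,\sigma_n,\chi_n)$ that obeys \eqref{rule} and does not anticipate:
\begin{equation}\label{NA}
(\tau_n,\sigma_n)_{n\ge0}\ \text{ is $\P$-independent of }\ (\tau_{n-1},\sigma_{n-1},\chi_n)_{n\le0}.
\end{equation}
Our results hold for every steady state. One is obtained in the usual way. Start empty at message $-k$, average the resulting laws over $1\le k\le K$, and take a weak limit point as $K\to\infty$. The law of the input is the same for all $k$ and, given the input, \eqref{rule} involves finitely many $\chi_k$. Hence \eqref{rule} and \eqref{NA} pass to the limit.

\paragraph{The infinite-server system.} Every message is accepted and leaves at $T_n+\sigma_n$. No policy finishes a message earlier, so the ages $\alpha_\infty,\beta_\infty$ of this system are pathwise lower bounds for those of any other.

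\subsection{The stationary framework}
We write $\alpha,\beta,\gamma$ for the values at time $0$ under $\wP$, with a subscript for the policy when needed. Let $F$ be the first time at which some message $n\ge1$ has been completely read. The following forward description of the age is known; see, for example, \cite[eq.\ (20)]{Cao} in discrete time.

\begin{lemma}\label{dual}
In any stationary system, $\alpha\eqdist F$ under $\wP$, and $\wE\beta=\wE(F-T_1)$.
\end{lemma}
\begin{proof}
For $x\ge0$, each of the events $\{F>x\}$ and $\{\alpha(x)\ge x\}$ says that $A^*_x\le0$. By stationarity $\alpha\eqdist F$, and in the same way $\gamma\eqdist T_1$. Since $\alpha\ge\gamma$ and $F\ge T_1$, both expectations equal $\int_0^\infty[\wP(F>x)-\wP(T_1>x)]\,dx$.
\end{proof}

\subsection{The many-processor regime}
In this regime $G$ is fixed, and so is the law of a positive variable $\xi$ with $\E\xi=1$. We let
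\begin{equation}\tag{MP}\label{MP}
c\to\infty,\qquad \lambda/c\to\nu\in(0,\infty),\qquad \tau\eqdist\xi/\lambda .
\end{equation}
Under $\P$ we may write $T_n=S_n/\lambda$ for $n\ge0$, where $(S_n)$ is a random walk with steps distributed as $\xi$. The letters $C$ and $\epsilon$ denote positive constants that do not depend on $c$ and may change from line to line.

Two classical facts will be used. First, the renewal function satisfies
\begin{equation}\label{U}
U(t):=\sum_{n\ge0}\P(T_n\le t)\le C(1+\lambda t).
\end{equation}
Second, let $\Lambda(y):=\sup_{\theta\in\R}(\theta y-\log\E e^{\theta\xi})$. Cram\'er's theorem \cite[Section 2.2.1]{DZ} says that $n^{-1}\log\P(S_n\ge ny)\to-\Lambda(y)$ for $y\ge1$ and $n^{-1}\log\P(S_n\le ny)\to-\Lambda(y)$ for $y\le1$. The function $\Lambda$ is convex and vanishes at $1$. Because $\xi>0$, it is strictly positive for $y<1$.

\section{Outline of the results}\label{sec:out}

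\subsection{Stochastic decomposition and limit laws}
For every $c$ such that $\P(\sigma_0\le T_c)>0$, Theorem \ref{exact} gives the joint transform of $(\alpha_\PO,\beta_\PO)$ and the decomposition into independent terms
\[
\alpha_\PO\eqdist\overline\tau+\RR_c,\qquad
\RR_c:=\min\{T_n+\sigma_n:\ n\ge0,\ \sigma_n\le T_{n+c}-T_n\}\quad\text{under }\P .
\]
Under \eqref{MP} this law has three regimes, separated by $\lambda d=c$ (Theorem \ref{limits}).

Say that a sequence of systems has {\em effective rate} $\kappa$ if
\[
\kappa c\,I(\alpha)\Rightarrow\e .
\]
Then $\wP(\alpha>x)$ is uniformly close to $e^{-\kappa cI(x)}$, so a larger $\kappa$ is better. Suppose that $\sigma$ has a density and a finite mean. Pushout has effective rate $\nu$ if $\nu d<1$. Blocking has effective rate $\min(\nu,1/m)$ (Theorem \ref{blocking}). The best effective rate of a stationary policy that does not know the lengths in advance is $\min(\nu,1/d)$ (Theorem \ref{optimal}).

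When $\nu m\le1$, these rates do not distinguish $\PO$ from $\BL$. Theorem \ref{compare} makes a finer comparison. If $\nu d<1$ and $\P(\sigma>1/\nu)>0$, then the excess of the mean NAoI over its infinite-server value is exponentially smaller under $\PO$ than under $\BL$.

\subsection{A guide to the analysis}
The calculations in \cite{KKZ} use the cycles between arrivals at an idle server. With several processors a completion need not empty the system, and messages overtake one another. For pushout we replace cycles by a deadline: as far as the ages are concerned, message $n$ has exactly until $T_{n+c}$ to finish (Lemma \ref{safe}). For blocking, no product form is available under renewal arrivals. We use a fluid limit to find the limit law, and a comparison with the infinite-server system to bound the mean.

\section{The pushout system}\label{sec:po}

\subsection{The two ages for any number of processors}
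Call message $n$ {\em safe} if $\sigma_n\le T_{n+c}-T_n$, and let $p:=\P(\sigma_0\le T_c)$. An unsafe message may be read completely, but by then it is of no use.

\begin{lemma}\label{safe}
In the pushout system, $A^*_t=\sup\{T_n:\ n\text{ is safe},\ T_n+\sigma_n\le t\}$.
\end{lemma}
\begin{proof}
If message $k$ pushes out message $n$, then $c-1$ messages with indices between $n$ and $k$ are in service, so $k\ge n+c$. Thus every safe message is read completely.

Now suppose that an unsafe message $n$ is read completely. It is then present just after $T_{n+c}$. The $c+1$ messages $n,\dots,n+c$ cannot all be present, so some $k$ with $n<k<n+c$ has left. It was not pushed out, because the older message $n$ was there. Hence $T_k+\sigma_k\le T_{n+c}<T_n+\sigma_n$. So $k$ is safe, is younger than $n$, and finishes before $n$. Message $n$ therefore never determines $A^*_t$.
\end{proof}

Let $D_n:=\min\{T_k+\sigma_k:\ k\ge n,\ k\text{ safe}\}$, so that $\RR_c=D_0$ under $\P$. Define $D_n^\infty$ and $\RR_\infty$ in the same way, without the requirement of safety.

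\begin{theorem}\label{stat}
Let $(\tau_n,\sigma_n)$ be stationary and ergodic under $\P$, with $p>0$. For the pushout system with $c$ processors and every measurable $f\ge0$,
\[
\wE f(\alpha,\beta)=\lambda\,\E\int_{D_0}^{D_1}f(t,A_t)\,dt .
\]
\end{theorem}
\begin{proof}
By ergodicity the safe indices are unbounded in both directions. So $(D_n)$ is finite and nondecreasing, and it tends to $\pm\infty$ with $n$. By Lemma \ref{safe}, $A^*_t\ge T_n$ if and only if $D_n\le t$. Consequently
\[
f(\alpha(0),\beta(0))=\sum_nf(-T_n,A_0-T_n)\1_{D_n\le0<D_{n+1}},
\]
and Campbell's formula gives the result.
\end{proof}

Under the renewal assumptions this law can be computed. Since $\alpha=\beta+\gamma$, it is enough to find the law of $(\beta,\gamma)$.

\begin{theorem}\label{exact}
Let the renewal assumptions hold, and let $c\ge1$ and $p>0$. For each $u\ge0$ the equation
\begin{equation}\label{V}
V_u(x_1,\dots,x_{c-1})=1+\E\big[e^{-u\tau}H(x_1+\dots+x_{c-1}+\tau)\,V_u(x_2,\dots,x_{c-1},\tau)\big]
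\end{equation}
has a unique bounded measurable solution on $\R_+^{c-1}$ (a constant if $c=1$). Put
\[
\Pi_k(z):=e^{-uT_k}\prod_{j=0}^kH(z+T_j),\qquad
K_u(z):=\sum_{k=0}^{c-2}\E\Pi_k(z)+\E\big[\Pi_{c-1}(z)V_u(\tau_0,\dots,\tau_{c-2})\big].
\]
Then the pushout system satisfies, for $u,v\ge0$,
\begin{equation}\label{joint}
\wE e^{-u\beta-v\gamma}=\lambda\int_0^\infty e^{-vz}\,\P(\tau>z)\,\big[1-(1-L(u))K_u(z)\big]\,dz .
\end{equation}
Moreover $\alpha\eqdist\overline\tau+\RR_c$ with independent terms, and
\begin{align}
\E e^{-u\RR_c}&=1-u\int_0^\infty e^{-uz}\,\P(\tau>z)K_u(z)\,dz,\label{Rlap}\\
\wE\beta=\E\RR_c&=\int_0^\infty\P(\tau>z)K_0(z)\,dz\ \le\ \frac{c}{\lambda p}.\label{Rmean}
\end{align}
\end{theorem}
\begin{proof}
Write \eqref{V} as $V_u=1+\mathcal TV_u$. The $c$-th iterate of $\mathcal T$ contains the factor $H$ evaluated at a sum of $c$ independent copies of $\tau$. So $\|\mathcal T^c\|\le\E H(T_c)=1-p<1$ in the supremum norm. The unique bounded solution is therefore $V_u=\sum_{i\ge0}\mathcal T^i1$.

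Under $\wP$, let $Y_k:=T_0-T_{-k}$ for $k\ge0$. The variable $\gamma=-T_0$ has the law of $\overline\tau$. The sequence $(Y_k)$ is independent of $\gamma$ and has the $\P$-law of $(T_k)_{k\ge0}$. Message $-k$ is safe and finished by time $0$ if and only if $\sigma_{-k}\le\ell_k$, where
\[
\ell_k:=\min(0,T_{c-k})-T_{-k}=
\begin{cases}\gamma+Y_k,&k<c,\\ Y_k-Y_{k-c},&k\ge c.\end{cases}
\]
Let $k^*$ be the least such $k$. It is finite because $p>0$, and $\beta=Y_{k^*}$ by Lemma \ref{safe}. Thus
\[
1-e^{-u\beta}=\sum_{k\ge0}\1_{k^*>k}\,e^{-uY_k}\big(1-e^{-u(Y_{k+1}-Y_k)}\big).
\]
The increment $Y_{k+1}-Y_k$ is independent of $(\gamma,Y_k,\1_{k^*>k})$. Averaging over it and over the lengths gives
\begin{equation}\label{series}
\wE[1-e^{-u\beta}\mid\gamma=z]=(1-L(u))\sum_{k\ge0}\wE\Big[e^{-uY_k}\prod_{j=0}^kH(\ell_j)\,\Big|\,\gamma=z\Big].
\end{equation}
For $k\le c-2$ the $k$-th term of the series is $\E\Pi_k(z)$. For $k=c-1+i$, conditioning on the first $c-1$ increments of $Y$ shows that it is $\E[\Pi_{c-1}(z)(\mathcal T^i1)(\tau_0,\dots,\tau_{c-2})]$. The series therefore sums to $K_u(z)$, which proves \eqref{joint}.

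By Lemma \ref{safe}, $F=D_1$. The difference $D_1-T_1$ is a function of $(\tau_n,\sigma_n)_{n\ge1}$. Under $\wP$ it has the law of $\RR_c$ and is independent of $T_1\eqdist\overline\tau$. Lemma \ref{dual} now gives the decomposition and $\wE\beta=\E\RR_c$. To get \eqref{Rlap}, take $v=u$ in \eqref{joint} and divide by $\E e^{-u\overline\tau}=\lambda(1-L(u))/u$. Letting $u\downarrow0$ gives the integral in \eqref{Rmean}, by monotone convergence.

Finally, messages $0,c,2c,\dots$ are safe independently, each with probability $p$. If the $M$-th of them is the first safe one, then $\RR_c\le T_{cM}$. Wald's identity gives $\E T_{cM}=c/(\lambda p)$.
\end{proof}

\begin{remark}
For $c=1$ we have $K_u(z)=H(z)/(1-\E[e^{-u\tau};\tau<\sigma])$, and \eqref{Rlap} becomes
\[
\E e^{-u\RR_1}=\frac{\E[e^{-u\sigma};\tau\ge\sigma]}{1-\E[e^{-u\tau};\tau<\sigma]}.
\]
This is \cite[Theorem 2]{KKZ}, and \eqref{joint} with $v=0$ gives \cite[Theorem 4]{KKZ}. The argument with $D_1^\infty$ in place of $D_1$ gives $\alpha_\infty\eqdist\overline\tau+\RR_\infty$ and $\wE\beta_\infty=\E\RR_\infty$; compare \cite{TKM,Inoue}.
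\end{remark}

\begin{corollary}\label{closed}
Under the assumptions of Theorem \ref{exact}:
\\
(i) If $\sigma$ is of phase type with $r$ phases, then \eqref{V} reduces to a linear system with at most $(r+1)^{c-1}$ unknowns, whatever the law of $\tau$.
\\
(ii) If $\sigma$ is exponential with rate $\mu$, and $a_k:=\prod_{j=1}^kL(u+j\mu)$ with $a_0=1$, then
\[
K_u(z)=\sum_{k=1}^{c-1}a_{k-1}e^{-k\mu z}+\frac{a_{c-1}e^{-c\mu z}}{1-L(u+c\mu)},\qquad
\frac{1-\E e^{-u\RR_c}}{u}=\sum_{k=1}^{c-1}\frac{a_{k-1}-a_k}{u+k\mu}+\frac{a_{c-1}}{u+c\mu}.
\]
\end{corollary}
\begin{proof}
(i) On $\R_+$, the constant $1$ and the functions $H(\cdot+t)$, $t\ge0$, span a space of dimension at most $r+1$ that is closed under these translations. Put $s_j:=x_j+\dots+x_{c-1}$, and consider the products $\prod_{j=1}^{c-1}f_j(s_j)$ with every $f_j$ in that space. For $c\ge2$, the operator $\mathcal T$ maps such a product to
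\[
\E\big[e^{-u\tau}H(s_1+\tau)f_1(s_2+\tau)\cdots f_{c-2}(s_{c-1}+\tau)f_{c-1}(\tau)\big],
\]
which is a linear combination of products of the same kind. Their span contains $1$, and hence it contains $V_u$.

(ii) The sum $\ell_0+\dots+\ell_k$ equals $(k+1)\gamma+Y_1+\dots+Y_k$ for $k\le c-1$, and $c\gamma+Y_{k-c+1}+\dots+Y_k$ for $k\ge c-1$. The corresponding terms of the series in \eqref{series} are $a_ke^{-(k+1)\mu z}$ and $a_{c-1}L(u+c\mu)^{k-c+1}e^{-c\mu z}$. Sum them and apply \eqref{Rlap}.
\end{proof}

For Poisson arrivals, letting $u\downarrow0$ in (ii) recovers the mean found in \cite{Yates}.

\subsection{Limit laws for the pushout system}
We begin with a Poisson approximation, which will also serve for the blocking system.

\begin{lemma}\label{poisson}
Assume \eqref{MP} and $G(d)=0$. For each $c$, consider a stationary system satisfying \eqref{NA} in which message $n$ finishes at $T_n+\sigma_n$ if $\chi_n=1$ and is lost if $\chi_n=0$. Let $M_c:=c^{-1}\sum_n\chi_n\delta_{T_n}$ and $\kappa>0$. Suppose that
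\begin{equation}\label{meso}
\wE\,\big|M_c(0,h_c]/h_c-\kappa\big|\to0\quad\text{whenever }h_c\to0\text{ and }ch_c\to\infty .
\end{equation}
Then $\kappa cI(\alpha)\Rightarrow\e$. In particular, $\lambda I(\alpha_\infty)\Rightarrow\e$.
\end{lemma}
\begin{proof}
Fix $y>0$ and define $x=x_c$ by $\kappa cI(x)=y$. Then $x\to d$ and $G(x)\to0$. By Lemma \ref{dual} we must show that $\wP(F>x)\to e^{-y}$. Put
\[
\pi_n:=\chi_nG(x-T_n),\qquad Z:=\sum_{n\ge1}\pi_n=c\int_{[d,x]}M_c(0,x-s]\,G(ds).
\]
Let $k:=G(x)^{-1/2}$ and split the integral according to whether $x-s<k/c$. This gives
\[
\wE|Z-y|\le(\lambda/c+\kappa)\,kG(x)+\frac y\kappa\sup_{k/c\le h\le x-d}\wE\,\big|M_c(0,h]/h-\kappa\big|\to0,
\]
where an empty supremum is $0$.

The event $\{F>x\}$ says that none of the events $E_n:=\{\chi_n=1,\ \sigma_n\le x-T_n\}$, $n\ge1$, occurs. By \eqref{NA}, $\pi_n$ is the conditional probability of $E_n$ given the arrivals, $(\chi_j)_{j\le n}$ and $(\sigma_j)_{j<n}$. Form the product of $(1-\1_{E_n})/(1-\pi_n)$ over those $n\ge1$ with $\pi_1+\dots+\pi_n\le y+1$. We have
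\begin{equation}\label{log}
\pi\le-\log(1-\pi)\le\pi/H(x)\qquad\text{for }0\le\pi\le G(x).
\end{equation}
So the product is the final value of a martingale bounded by $e^{(y+1)/H(x)}$, and its mean is $1$. On $\{Z\le y+1\}$ it lies between $\1_{F>x}e^Z$ and $\1_{F>x}e^{Z/H(x)}$. Hence $e^y\,\wP(F>x)\to1$.

For the infinite-server system, $M_c(0,h_c]/h_c\to\nu$ in probability by the law of large numbers. Its mean is $\lambda/c\to\nu$, so \eqref{meso} holds with $\kappa=\nu$.
\end{proof}

\begin{theorem}\label{limits}
Consider the pushout system under \eqref{MP}.
\begin{enumerate}
\item[(i)] Let $\nu d<1$. There is $\epsilon>0$ such that, for large $c$, the laws of $\alpha_\PO$ and $\alpha_\infty$ are within $e^{-\epsilon c}$ in total variation, and $0\le\wE\beta_\PO-\wE\beta_\infty\le e^{-\epsilon c}$. If also $G(d)=0$, then $\lambda I(\alpha_\PO)\Rightarrow\e$.
\item[(ii)] Let $\xi$ have variance $s^2\in(0,\infty)$, let $(c-\lambda d)/(s\sqrt c)\to b\in\R$, and let $G(d+t)/t^2\to\infty$ as $t\downarrow0$. Then, with $W$ a standard Brownian motion,
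\[
\alpha_\PO\Rightarrow d\,(1+\zeta_b),\qquad\zeta_b:=\inf\{t\ge0:\ W(t+1)-W(t)+b>0\}.
\]
\item[(iii)] Let $\nu d>1$. Then $\alpha_\PO\to\infty$ in probability and $\wE\beta_\PO\to\infty$. If also $\P(\xi>\nu d)>0$, then
\[
\frac{\alpha_\PO}{\wE\beta_\PO}\Rightarrow\e,\qquad\frac1c\log\wE\beta_\PO\to\Lambda(\nu d).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We work under $\P$ and use the decomposition of Theorem \ref{exact}. Note that $\overline\tau\to0$ in probability.

(i) Define
\begin{equation}\label{w}
w_n:=\E\prod_{k=1}^nH(T_k).
\end{equation}
If $\RR_\infty\le T_c$, then the message attaining the minimum is safe, and $\RR_c=\RR_\infty$. The opposite event is $\{\sigma_n>T_c-T_n\text{ for }0\le n<c\}$. Reversing the order of $\tau_0,\dots,\tau_{c-1}$ shows that its probability is $w_c$. On this event $\RR_c-\RR_\infty\le D_c-T_c$, and $D_c-T_c$ is a copy of $\RR_c$ that is independent of the event. So the total variation distance is at most $w_c$, and $\E\RR_c-\E\RR_\infty\le w_c\,\E\RR_c$.

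Choose $x\in(d,1/\nu)$ and $a\in(\nu x,1)$. Then $p\ge G(x)\P(T_c\ge x)\to G(x)>0$, so $\E\RR_c$ stays bounded by \eqref{Rmean}. Hence, for large $c$,
\begin{equation}\label{DP}
0\le\wE\beta_\PO-\wE\beta_\infty\le Cw_c .
\end{equation}
Also $w_c\le\P(T_{\lceil ac\rceil}\le x)+H(x)^{c-\lceil ac\rceil}$, and both terms are exponentially small. The last assertion follows from Lemma \ref{poisson}.

For the other two parts, let $N$ be the least safe index $n\ge0$. Then
\begin{equation}\label{sand}
T_N+d\le\RR_c\le T_{N+c}.
\end{equation}

(ii) Let $X_c(t):=(S_{\lfloor ct\rfloor+c}-S_{\lfloor ct\rfloor}-\lambda d)/(s\sqrt c)$. By Donsker's theorem, $X_c$ converges in law, locally uniformly, to $X(t):=W(t+1)-W(t)+b$. We have
\[
\P(N>ct)=\E\prod_{0\le n\le ct}H\Big(d+\frac{s\sqrt c}{\lambda}X_c(n/c)\Big),\qquad\frac{s\sqrt c}\lambda\sim\frac{sd}{\sqrt c}.
\]
Use Skorokhod's representation to make the convergence almost sure. If $\max_{[0,t]}X<0$, the product is eventually $1$. If $\max_{[0,t]}X>0$, then for some random $\eta>0$ it is eventually at most $(1-G(d+\eta/\sqrt c))^{\eta c}$. This tends to $0$ by the assumption on $G$.

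The maximum has no atom. Indeed, $W(t+1)/(t+1)$ is Gaussian and independent of the bridge of $W$ on $[0,t+1]$, and the maximum is this variable plus a function of the bridge. It follows that $\P(N>ct)\to\P(\zeta_b>t)$ for every $t>0$. The time $\zeta_b$ is finite because $X(0),X(1),\dots$ are i.i.d.\ Gaussian, so $N/c\Rightarrow\zeta_b$. Since $T_{\lfloor ct\rfloor}\to td$ locally uniformly, \eqref{sand} gives $\RR_c\Rightarrow d(1+\zeta_b)$.

(iii) A safe message $n$ has $S_{n+c}-S_n\ge\lambda d$. By the strong law, $\max_{0\le n<c}(S_{n+c}-S_n)/c\to1<\nu d$. Hence $q:=\P(N<c)\to0$. Since $\P(N<kc)\le kq$, both $N/c$ and $\RR_c$ tend to infinity in probability. (If $p=0$, then $N$, $\alpha$ and $\beta$ are infinite.) This proves the first assertion.

Now let $\P(\xi>\nu d)>0$, so that $q\ge p>0$ for large $c$. We use the classical method of long and short blocks \cite{Watson}. Divide the indices into blocks of $c$. Groups of blocks separated by one block have independent safety indicators. Let $k:=\lceil q^{-1/2}\rceil$ and $r:=\P(N<kc)$. Then
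\[
1-(1-q)^{k/2}\le r\le kq .
\]
So $r$ is of order $kq$; in particular $r\to0$ and $q/r\to0$. Taking $l$ groups of $k$ blocks, each followed by one separating block, we get
\[
(1-r)^l-lq\le\P\big(N\ge l(k+1)c\big)\le(1-r)^l .
\]
With $a:=(k+1)c/r$, this gives $N/a\Rightarrow\e$. The upper bound gives uniform integrability, so $\E N\sim a$. As $a/c\to\infty$, the strong law and \eqref{sand} yield $\lambda\RR_c/a\Rightarrow\e$.

The index $N+c$ is a stopping time, so $\lambda\E\RR_c\le\E N+c\sim a$ by Wald's identity. Fatou's lemma gives the matching lower bound. Thus $\lambda\E\RR_c\sim a$, which proves the exponential limit.

Finally, $a$ is of order $c/q$ and $p\le q\le cp$. Hence $\log\E\RR_c=-\log p+O(\log c)$. For every $\eta>0$,
\[
G(d+\eta)\,\P\big(S_c\ge\lambda(d+\eta)\big)\le p\le\P(S_c\ge\lambda d).
\]
The function $\Lambda$ is finite, and so continuous, near $\nu d$. Apply Cram\'er's theorem and let $\eta\downarrow0$.
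\end{proof}

\begin{remark}
The condition on $G$ in (ii) holds if $\sigma$ has an atom at $d$, or a density bounded away from $0$ just to the right of $d$. The process $W(t+1)-W(t)$ is the Slepian process, whose first passage law was computed by Shepp \cite{Shepp}. For Poisson arrivals, the exponent in (iii) is $\nu d-1-\log(\nu d)$.
\end{remark}

\begin{remark}
All the limit laws in this paper also hold with $\beta$ in place of $\alpha$. For (ii) and (iii) this is because $\gamma\to0$ in probability. For effective rates, use $0\le cI(\alpha)-cI(\beta)\le c\gamma\,G(\alpha)$. Here $c\gamma$ is tight and $G(\alpha)\to G(d)=0$ in probability.
\end{remark}

\section{The blocking system}\label{sec:bl}
By \eqref{NA} and the Palm inversion formula, $\wP(\beta_\BL=0)=\lambda\P(\chi_0=1)\E(\tau-\sigma)^+$. A general formula for the law of $\beta_\BL$ would thus contain the loss probability of the GI/GI/$c$/$c$ system, for which no general closed form is known. The limit law and the comparison with pushout can be obtained without it.

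\subsection{The limit law for the blocking system}
\begin{theorem}\label{blocking}
Assume \eqref{MP}, and let $\sigma$ have a density $g$ and a finite mean $m$. Then
\[
\min(\lambda,c/m)\,I(\alpha_\BL)\Rightarrow\e .
\]
\end{theorem}
\begin{proof}
We verify \eqref{meso} with $\kappa:=\min(\nu,1/m)$. Let $M_c':=c^{-1}\sum_n\chi_n\delta_{T_n+\sigma_n}$, and let $q_c(t)$ be the fraction of processors busy at time $t$. For $s<t$,
\begin{equation}\label{bal}
q_c(t)-q_c(s)=M_c(s,t]-M_c'(s,t].
\end{equation}
Replace each term of $M_c'(t,t+h]$ and of $q_c(t)$ by its average over $\sigma_n$. By \eqref{NA} the resulting errors are orthogonal, and Campbell's formula gives
\begin{align}
\wE\Big(M_c'(t,t+h]-\int\P(t<s+\sigma\le t+h)\,M_c(ds)\Big)^2&\le\frac{\lambda h}{c^2},\label{v1}\\
\wE\Big(q_c(t)-\int_{(-\infty,t]}H(t-s)\,M_c(ds)\Big)^2&\le\frac{\lambda m}{c^2}.\label{v2}
\end{align}

\emph{Step 1: intervals of fixed length.} This is a stationary fluid limit; see \cite{KR} for such limits in many-server queues. The intensities of $M_c$ and $M_c'$ are at most $\lambda/c$, so $(M_c,M_c',\arr/c,q_c(0))$ is tight, with the vague topology on measures. Pass to a convergent subsequence and, by Skorokhod's representation, assume almost sure convergence.

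The measure $\arr/c$ tends to $\nu$ times Lebesgue measure, so the limit of $M_c$ has a density $a$ with $0\le a\le\nu$. We have $\wE|\int f\,dM_c|\le(\lambda/c)\|f\|_1$. Approximation by continuous functions of compact support therefore gives $\int f\,dM_c\to\int fa$ in probability for every $f\in L^1(\R)$. By \eqref{v1}, the limit of $M_c'$ has density $g*a$. By \eqref{v2} and \eqref{bal}, $q_c$ converges locally uniformly to the Lipschitz function
\[
q(t)=\int_{-\infty}^tH(t-s)a(s)\,ds\le1,\qquad q'=a-g*a\ \text{ a.e.}
\]

On a compact interval where $q<1$, no message is blocked once $c$ is large. So $a=\nu$ and $q'=\nu-g*a\ge0$ a.e.\ on $\{q<1\}$. On $\{q=1\}$ we have $q'=0$ a.e. Thus $q$ is nondecreasing. Its mean does not depend on $t$, so $q$ is constant, and $a=g*a$ a.e.

The Choquet--Deny theorem says that a bounded continuous solution of $f=g*f$ is constant when $g$ is a probability density \cite[Chapter XI]{Feller}. Applied to $f=g*a$, it shows that $a$ is constant. Then $q=am\le1$ and $a\le\nu$, and $a=\nu$ if $q<1$. Hence $a=\kappa$. The limit does not depend on the subsequence, so
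\begin{equation}\label{macro}
\int f\,dM_c\to\kappa\int f\quad\text{in probability, for every }f\in L^1(\R).
\end{equation}

\emph{Step 2: short intervals.} Let $h=h_c\to0$ with $ch\to\infty$. The function $s\mapsto h^{-1}\P(0<s+\sigma\le h)$ tends to $g(-s)$ in $L^1(\R)$. By \eqref{v1} and \eqref{macro}, $M_c'(0,h]/h\to\kappa$ in probability. Also $\arr(0,h]/(ch)\to\nu$ in probability. Apply both facts with $uh$ in place of $h$. By monotonicity, $M_c'(0,uh]/h\to\kappa u$ and $\arr(0,uh]/(ch)\to\nu u$ in probability, uniformly in $u\in[0,1]$.

Let $t$ be the last time in $(0,h]$ at which a message is blocked, with $t=0$ if there is none. Then $q_c(t)\ge q_c(0)$, and every arrival in $(t,h]$ is accepted. By \eqref{bal},
\[
M_c(0,h]\ge M_c'(0,t]+\arr(t,h]/c .
\]
Since $\nu\ge\kappa$, the bounded variable $(\kappa-M_c(0,h]/h)^+$ tends to $0$ in probability, and so in mean.

On the other hand, $\wE M_c(0,h]/h=\lambda\P(\chi_0=1)/c$. This is at most $\lambda/c$. It is also at most $1/m$, because $m\lambda\P(\chi_0=1)/c=\wE q_c(0)\le1$. The identity $|z-\kappa|=(z-\kappa)+2(\kappa-z)^+$ now gives \eqref{meso}, and Lemma \ref{poisson} applies.
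\end{proof}

\subsection{Comparison with the pushout system}
For $c=1$, the examples in \cite[Section 6]{KKZ} show that either policy can have the smaller mean. For large $c$ there is a simple criterion. Put
\[
\Delta_\PO:=\wE\beta_\PO-\wE\beta_\infty,\qquad\Delta_\BL:=\wE\beta_\BL-\wE\beta_\infty .
\]
These are well defined, since $\wE\beta_\infty=\E\RR_\infty\le m$. If $\E\xi^2<\infty$, then $\wE\gamma<\infty$, and the mean AoI is ordered in the same way as the mean NAoI.

\begin{theorem}\label{compare}
Assume \eqref{MP} and $m<\infty$.
\begin{enumerate}
\item[(i)] Let $\nu d<1$ and $\P(\sigma>1/\nu)>0$. There is $\epsilon>0$ such that, for large $c$, we have $\Delta_\BL>0$ and $\Delta_\PO\le e^{-\epsilon c}\Delta_\BL$. In particular $\wE\beta_\PO<\wE\beta_\BL$.
\item[(ii)] Let $\nu d>1$ and $\E\sigma^2<\infty$. Then $\wE\beta_\BL$ stays bounded, while $\wE\beta_\PO\to\infty$.
\end{enumerate}
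\end{theorem}
\begin{proof}
(i) Choose $1/\nu<x_1<x_2$ with $H(x_2)>0$. Then choose $\delta\in(0,1)$ and, after it, $\eta>0$ so that
\[
\nu d<1-\delta,\qquad 8\delta<\nu(x_2-x_1)H(x_2),\qquad
\P(\xi<\eta)\le\tfrac12,\qquad 2\P(\xi<\eta)^\delta<H(x_1).
\]
Put $j:=\lfloor\delta c\rfloor$ and $n:=c-j$. We work under $\P$, with $Y_k:=-T_{-k}$. Call message $k$ {\em spaced} if $\tau_{k-1}\ge\eta/\lambda$. Let $Q$ be the number of spaced messages $k<0$ with $T_k+\sigma_k>0$, accepted or not. With $w_n$ as in \eqref{w}, we shall prove that, for large $c$,
\begin{equation}\label{three}
\P(Q>c)\le Cc^2\Delta_\BL,\qquad 0<w_n\le4\P(Q>c),\qquad w_c\le e^{-\epsilon c}w_n .
\end{equation}
Together with \eqref{DP}, these inequalities give (i).

\emph{First inequality.} During $[D_k^\infty,D_{k+1}^\infty)$ the infinite-server system has $A_t^*=T_k$. If message $k$ is blocked, the blocking system has $A^*_t\le T_{k-1}$ on that interval. Campbell's formula gives
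\[
\Delta_\BL\ge\lambda\,\E\big[\tau_{-1}(1-\chi_0)(D_1^\infty-D_0^\infty)\big].
\]
The last factor is a function of $(\tau_k,\sigma_k)_{k\ge0}$, and its mean is $(\E\tau+\E\RR_\infty)-\E\RR_\infty=1/\lambda$. By \eqref{NA} we get $\Delta_\BL\ge\eta B/\lambda$, where $B$ is the probability that message $0$ is both spaced and blocked.

If $Q>c$, then at least one of the messages counted by $Q$ was blocked. By stationarity and \eqref{NA}, the event that message $-k$ is spaced and blocked is independent of $(\sigma_{-k},Y_k)$. Using \eqref{U},
\[
\P(Q>c)\le B\sum_{k\ge1}\P(\sigma_{-k}>Y_k)\le B\,\E U(\sigma)\le CcB\le Cc^2\Delta_\BL .
\]

\emph{Second inequality.} We have $\P(Y_n\le x_1)\to1$, and so $w_n\ge H(x_1)^c/2>0$ for large $c$. Harris's inequality \cite{Harris} says that bounded nonincreasing functions of independent variables are nonnegatively correlated. Applied to $\prod_{k=1}^nH(Y_k)$ and $\1_{Y_n\le x_1}$, it gives
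\[
\P\big(\sigma_{-k}>Y_k\text{ for }1\le k\le n,\ Y_n\le x_1\big)\ge(1-o(1))\,w_n .
\]
Let $E_1$ be this event with the added condition that fewer than $j$ of $\tau_{-1},\dots,\tau_{-n}$ are below $\eta/\lambda$. The added condition fails with probability at most $2^c\P(\xi<\eta)^j$, which is $o(w_n)$ by the choice of $\eta$. So $\P(E_1)\ge w_n/2$ for large $c$. On $E_1$, at least $n-j=c-2j$ of the messages $-1,\dots,-(n-1)$ are counted by $Q$.

Let $l:=\lfloor\lambda(x_2-x_1)/2\rfloor$. Let $E_2$ be the event that $Y_{n+l}-Y_n\le x_2-x_1$ and that more than $2j$ of the messages $-n-1,\dots,-n-l$ are spaced and longer than $x_2$. These $l$ messages have the last property independently, each with probability at least $H(x_2)/2$. By the law of large numbers and the choice of $\delta$, $\P(E_2)\to1$.

The event $E_1$ involves only the pairs $(\tau_k,\sigma_k)$ with $-n\le k\le-1$, and $E_2$ involves only those with $k<-n$. They are therefore independent, and $Q>c$ on $E_1\cap E_2$.

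\emph{Third inequality.} Let $\theta:=\delta/(8\nu)$ and $i:=\lfloor j/2\rfloor$. If $T_n>d-\theta$ and $T_{n+i}-T_n>2\theta$, then each of the last $j-i$ factors of $\prod_{k=1}^cH(T_k)$ is at most $H(d+\theta)<1$. Hence
\[
w_c\le\P(T_n\le d-\theta)+w_n\big[\P(T_i\le2\theta)+H(d+\theta)^{j/2}\big].
\]
The bracket is exponentially small, because $\E T_i\to4\theta$. Since $w_n\ge\P(T_n<d)$, it remains to show that
\begin{equation}\label{ratio}
\P(T_n\le d-\theta)\le e^{-\epsilon c}\,\P(T_n<d).
\end{equation}
Choose $z_1,z_2$ with
\[
\frac{\nu(d-\theta)}{1-\delta}<z_1<z_2<\frac{\nu d}{1-\delta}<1 .
\]
For large $c$, $\P(T_n\le d-\theta)\le\P(S_n<nz_1)$ and $\P(T_n<d)\ge\P(S_n\le nz_2)$. If $\P(\xi<z_1)=0$, the left side of \eqref{ratio} vanishes. Otherwise $0<\Lambda(z_1)<\infty$, and convexity together with $\Lambda(1)=0$ gives $\Lambda(z_2)<\Lambda(z_1)$. Cram\'er's theorem then yields \eqref{ratio}. This completes the proof of \eqref{three}.

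(ii) The assertion about pushout is part of Theorem \ref{limits}(iii). For blocking we work under $\wP$. Let $r=0$ if message $1$ is accepted, and otherwise let $T_1+r$ be the time of the next departure. In the second case all $c$ processors hold messages with indices at most $0$ until that time. So, in both cases,
\[
r\le\frac1c\sum_{k\le0}(T_k+\sigma_k)^+,\qquad\wE r\le\frac{\lambda\E\sigma^2}{2c}.
\]
The first message to arrive at or after $T_1+r$ is accepted, and its length has law $G$. The variable $r$ is independent of $(\tau_k)_{k\ge1}$. By Wald's identity, that message arrives on average at most $\wE U(r)/\lambda$ after $T_1$. Lemma \ref{dual} and \eqref{U} give
\[
\wE\beta_\BL=\wE(F-T_1)\le C(1/\lambda+\wE r)+m,
\]
which is bounded.
\end{proof}

\begin{remark}
The condition $\P(\sigma>1/\nu)>0$ is automatic for unbounded lengths. It cannot simply be dropped. With periodic arrivals, $\lambda=\nu c$ and $\sigma\le1/\nu$, neither policy ever loses a message, and the two means are equal.
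\end{remark}

\section{What is best with many processors?}\label{sec:opt}
We now allow a policy to store, interrupt, resume and discard messages, and to leave processors idle. At any time it reads at most $c$ messages, each on one processor. Message $n$ is finished when it has been read for a total time $\sigma_n$. The schedule must be jointly stationary with the input.

We call the policy {\em blind} if it learns the length of a message only by reading it. What we use of this is the following. There is a $\sigma$-algebra $\mathcal G$ that contains the arrival process and is $\wP$-independent of $(\sigma_n)_{n\ge1}$. The schedule on $[0,t]$ is determined by $\mathcal G$ and by the completions in $[0,t]$ of messages $n\ge1$. A blind policy may randomize and may know all future arrival times. Both $\PO$ and $\BL$ are blind.

\begin{theorem}\label{optimal}
Assume \eqref{MP} and $G(d)=0$, and let $\kappa^*:=\min(\nu,1/d)$. Every sequence of blind policies satisfies
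\begin{equation}\label{lower}
\liminf_{c\to\infty}\wP\big(\kappa^*cI(\alpha)>y\big)\ge e^{-y},\qquad y>0 .
\end{equation}
There are bufferless blind policies for which $\kappa^*cI(\alpha)\Rightarrow\e$. If $\nu d<1$, pushout is one. If $\nu d\ge1$, it suffices to keep each arrival independently with probability $\vartheta_c$ and apply pushout to those kept, where $\vartheta_c$ increases sufficiently slowly to $1/(\nu d)$.
\end{theorem}
\begin{proof}
If $\kappa^*=\nu$, then \eqref{lower} follows from $\alpha\ge\alpha_\infty$ and Lemma \ref{poisson}. So let $\kappa^*=1/d$, and take $x\in(d,2d)$ with $H(x)>0$.

Let $\mathcal S$ be the set of messages $n\ge1$ that have been read for at least $2d-x$ by time $d$. No message $n\ge1$ can finish by time $d$, so $\mathcal S$ is $\mathcal G$-measurable. A message $n\ge1$ that finishes by time $x$ has been read for at least $d$, of which at most $x-d$ falls after time $d$. It therefore belongs to $\mathcal S$, and it has $\sigma_n\le x-T_n$. By \eqref{log} and Jensen's inequality,
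\[
\wP(F>x)\ge\wE\prod_{n\in\mathcal S}H(x-T_n)\ge\exp\Big(-\frac1{H(x)}\,\wE\sum_{n\in\mathcal S}G(x-T_n)\Big).
\]
Let $s_n$ be the total time for which message $n$ is ever read. By Little's formula, $\lambda\E s_0$ is the mean number of busy processors, which is at most $c$. Campbell's formula and Markov's inequality give
\[
\wE\sum_{n\in\mathcal S}G(x-T_n)\le\wE\sum_{n\ge1}\1_{s_n\ge2d-x}\,G(x-T_n)=\lambda\P(s_0\ge2d-x)\,I(x)\le\frac{cI(x)}{2d-x}.
\]
By Lemma \ref{dual} we obtain, for every $c$ and $\lambda$,
\[
\wP(\alpha>x)\ge\exp\Big(-\frac{cI(x)}{(2d-x)H(x)}\Big).
\]
Choose $x=x_c$ with $cI(x)/d=y$. Then $x\to d$ and $H(x)\to1$, and \eqref{lower} follows.

If $\nu d<1$, pushout attains the bound by Theorem \ref{limits}(i). If $\nu d\ge1$, fix $0<\vartheta<1/(\nu d)$ and keep each arrival with probability $\vartheta$. The kept arrivals form a renewal process that satisfies \eqref{MP} with $\vartheta\nu$ in place of $\nu$. So $\vartheta\nu cI(\alpha)\Rightarrow\e$, again by Theorem \ref{limits}(i). A diagonal argument with $\vartheta\uparrow1/(\nu d)$ completes the proof.
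\end{proof}

\section{Concluding discussion and open problems}\label{sec:end}

\paragraph{Summary.}
The pushout formulas and the decomposition of \cite{KKZ} are the case $c=1$ of Theorem \ref{exact}. Table \ref{tab} collects the effective rates for large $c$. Blocking spends a mean time $m$ on each accepted message, which limits its rate to $1/m$. A good policy abandons a message soon after reading it for time $d$, which raises the limit to $1/d$. Pushout allows each message a time of about $1/\nu$, and it breaks down when that is less than $d$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
load & pushout & blocking & best blind policy\\ \hline\hline
$\nu\le1/m$ & $\nu$ & $\nu$ & $\nu$\\ \hline
$1/m<\nu<1/d$ & $\nu$ & $1/m$ & $\nu$\\ \hline
$\nu>1/d$ & age diverges & $1/m$ & $1/d$\\ \hline
\end{tabular}
\caption{\it Effective rates under \eqref{MP}, for lengths with a density and a finite mean.}\label{tab}
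\end{table}

For example, if $\sigma=d+\e/\mu$, then $I(d+t)\sim\mu t^2/2$ as $t\downarrow0$. An effective rate $\kappa$ then means that $\sqrt c\,(\alpha-d)\Rightarrow\sqrt{2\e/(\kappa\mu)}$. Theorem \ref{optimal} also lends support to the case made in \cite{KKZ} for bufferless systems: under its assumptions, no buffer improves the effective rate.

\paragraph{Open problems.}
\begin{enumerate}
\item Determine the limit law of the overloaded blocking system under renewal arrivals when the lengths have no density.
\item Compare the two means when $\sigma$ is not constant and $\sigma\le1/\nu$ almost surely.
\item Find the asymptotically best blind policy when $\sigma$ has an atom at $d$, and the best policy when lengths are known on arrival.
\end{enumerate}

\appendix
\section{List of symbols}
{\small
\begin{tabular}{ll}
$c,\ \lambda,\ \nu$ & number of processors, arrival rate, limit of $\lambda/c$\\
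$G,\ H,\ m,\ d$ & distribution function, tail, mean and essential infimum of $\sigma$\\
$I(x)$ & $=\E(x-\sigma)^+$\\
$L,\ U$ & Laplace transform of $\tau$, renewal function\\
$\xi,\ \Lambda$ & interarrival time scaled to mean $1$, its rate function\\
$\alpha,\ \beta,\ \gamma$ & AoI, NAoI, time since the last arrival\\
$F$ & first completion time of a message that arrives after time $0$\\
$p$ & probability that a message is safe\\
$D_n,\ \RR_c$ & first completion time of a safe message $k\ge n$; $D_0$ under $\P$\\
$w_n$ & $=\E\prod_{k=1}^nH(T_k)$\\
$M_c,\ M_c'$ & point measures of acceptances and departures, divided by $c$
\end{tabular}}

\end{document}
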